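# Where Do Fat Tails Come From in Federated Learning? A Sharp Threshold for Self-Induced Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Client updates in federated learning (FL) have been observed to be fat-tailed, and this has been attributed to data heterogeneity and local update steps. Existing FL theory, however, takes the fat tails as an assumption on the gradient oracle. We ask whether federated averaging can create them by itself when the client losses are smooth and convex, the local learning rate is stable, and the oracle noise is bounded. For $K$ local steps, the answer changes when the server learning rate $\eta$ crosses

$$\eta_K=1+\Big(1+\tfrac13+\dots+\tfrac1{2K-1}\Big)^{-1}.$$

Below $\eta_K$, the updates have exponential tails on every strongly convex problem. For every $\eta\in(\eta_K,2)$, three clients with exact gradients, sampled one per round, can produce any prescribed tail-index $\alpha>0$. Quadratic losses never do so. The effect of sampling $m$ clients per round has a second transition, at $\eta=4/3$ for large $K$. Below it, the tail-index grows at least linearly in $m$, and this order is attained. Above it, the tail-index can be exponentially small in $m$. Finally, both per-round and per-iteration clipping restore exponential tails, even for the gradients measured before clipping.

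## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly asking clients to run several gradient steps on their own data [2]. Each client returns the sum of its gradients, called the pseudo-gradient. In generalized federated averaging (GFedAvg), the clients use a learning rate $\eta_L$, and the server multiplies their average displacement by a second learning rate $\eta$ [3, 4].

Yang, Qiu and Liu [1] estimated the tail-index of pseudo-gradients and found values well below 2, which indicates infinite variance. They attributed this to heterogeneous data and local updates, and linked it to the catastrophic training failures reported in [5]. The attribution to heterogeneity has since been repeated [7]. Yet the convergence theory in [1, 6, 7] starts from an oracle that is already fat-tailed, so it cannot say whether local updates *cause* fat tails.

Unstable step sizes and negative curvature can produce power laws even in centralized training [9, 10]. To isolate the role of local updates, we exclude these causes: we take convex $L$-smooth clients, bounded oracle noise, $\eta_L\le 1/L$ and $\eta<2$. In this range the tails are light if there is one local step, and also if the losses are quadratic. Two questions remain. *1) Can heterogeneous local updates alone create fat tails, and exactly when? 2) If so, can they be removed by sampling more clients or by clipping?*

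Our contributions are as follows:

- We answer the first question with an exact threshold for every $K$. The threshold $\eta_K$ equals $2$ for $K=1$, $7/4$ for $K=2$, about $1.47$ for $K=10$, and $1+(2+o(1))/\ln K$ for large $K$. Below it the tails are exponential. Above it every tail-index occurs.
- We show that the tail-index grows at least linearly in the cohort size $m$ when $\eta<\bar\eta_K:=4\eta_K/(2+\eta_K)$. The numbers $\bar\eta_K$ decrease to $4/3$, and this limit is sharp. Beyond it, a fixed instance can have a tail-index exponentially small in $m$.
- We prove that both clipping algorithms of [1], with a sufficiently large fixed clipping parameter, prevent these tails from forming at any server learning rate.

**Table 1:** Worst-case tails of pseudo-gradients for smooth convex clients with bounded oracle noise.

| Server learning rate | Cohort size | Worst-case behavior | Result |
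|---|---|---|---|
| $\eta<\eta_K$ | any $m$ | exponential tails | Theorem 1 |
| $\eta_K<\eta<2$ | $m=1$ | any tail-index $\alpha>0$ | Theorem 2 |
| $\eta_K<\eta<\bar\eta_K$ | large $m$ | $\alpha=\Theta(m)$ | Theorems 2, 3 |
| $4/3<\eta<2$, large $K$ | large $m$ | $0<\alpha\le Ce^{-cm}$ occurs | Theorem 4 |
| any $\eta$, with clipping | any $m$ | exponential tails | Theorem 5 |

Section 2 reviews related work. Section 3 sets up the problem and gives an example that can be checked by hand. Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

## 2 Related work

**1) Fat-Tailed Noise in Federated Learning:** The FAT-Clipping algorithms of [1] clip either once per round (PR) or once per iteration (PI). Later work treats other inner and outer optimizers [6] and minimax problems [7]. These papers bound the optimization error given a tail-index. In our work, the tail-index is the quantity to be determined.

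**2) The Emergence of Heavy Tails:** Random recursions that occasionally expand can have power-law stationary distributions [8]. This principle has been applied to SGD [9, 10] and, closest to our question, to decentralized SGD [11]. The results of [10, 11] for non-quadratic losses assume that the random update expands with positive probability, and their explicit formulas concern linear recursions. We use the same principle, but every individual gradient step in our setting is nonexpansive. The task is to decide when a whole round can expand repeatedly. The stationary law of FedAvg is studied in [12], with a focus on its bias.

**3) The Server Learning Rate:** Server learning rates have been analyzed for quadratics [13], chosen adaptively [14], and studied for identical convex clients under the condition $\eta_LL(1+(\eta-1)_+K)\le1/4$ [15]. Periodic extrapolation of gradient descent on one convex function is considered in [16]. For general convex clients and $\eta_L=1/L$, the composition rule for averaged operators [17] shows that a round is nonexpansive when $\eta\le1+1/K$. We show that the correct margin for light tails has order $1/\ln K$, and we compute it exactly.

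Our proofs use Güler's telescoping estimate for proximal steps [18] and the construction of worst-case functions from prescribed gradients [19]. We also use the idea of turning a vector by many small projections, as in [20].

## 3 Self-induced fat tails in federated learning

**1) Problem Statement and the GFedAvg Algorithm:** We minimize $f=\sum_{i=1}^Np_if_i$ on $\mathbb R^d$, where the weights $p_i>0$ sum to one. The initial point $x_1$ is deterministic.

> **Algorithm 1** (GFedAvg, round $t$).
>
> 1. Draw $m$ clients independently from $(p_i)$, independently of the past.
> 2. Each drawn client $i$ starts at $x_{t,i}^1=x_t$ and runs $x_{t,i}^{k+1}=x_{t,i}^k-\eta_L\nabla f_i(x_{t,i}^k,\xi_{t,i}^k)$ for $k=1,\dots,K$.
> 3. It returns $\Delta_t^i=\sum_k\nabla f_i(x_{t,i}^k,\xi_{t,i}^k)$.
> 4. The server sets $x_{t+1}=x_t-\frac{\eta\eta_L}{m}\sum\Delta_t^i$, summing over the $m$ draws.

Under *full participation*, the server uses $\sum_ip_i\Delta_t^i$ in place of the sample average.

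Let $\Delta_t$ be the pseudo-gradient of the first client drawn in round $t$. Following the moment characterization in [1], we define its **tail-index** as

$$\alpha=\sup\big\{s\ge0:\ \sup_t\mathbb E\|\Delta_t\|^s<\infty\big\}.$$

The tails are *fat* if $\alpha<2$. They are *exponential* if $\sup_t\mathbb Ee^{s\|\Delta_t\|}<\infty$ for some $s>0$. These expectations include the randomness of $x_t$, as does a histogram pooled over training rounds.

**2) An Example with Two Local Steps:** Let $\ell(u,v)=\frac12\max(u,0)^2$ on the half-plane $\{9u\le v\}$, and $\ell=+\infty$ elsewhere. Its Moreau envelope

$$h(x)=\min_y\{\ell(y)+\tfrac12\|x-y\|^2\}$$

is convex, 1-smooth and positively homogeneous of degree two. A gradient step on $h$ with $\eta_L=1$ is a proximal step on $\ell$. Two such steps give

$$(13,17)\to(2,18)\to(1,18),$$

because $(11,-1)\in\partial\ell(2,18)$ and $(1,0)\in\partial\ell(1,18)$.

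With $\eta=1.95$, the server moves to $z=(-10.4,\,18.95)$. The squared norm has increased from $458$ to more than $467$. Moreover, $z$ minimizes $h$, so drawing this client again changes nothing.

Let a second client be the mirror image of the first, under the reflection that exchanges the directions of $(13,17)$ and $z$. The two clients form a *ratchet*: in each round, one would enlarge the iterate by a fixed factor and the other would leave it alone. Add a third, quadratic, client that returns the iterate to $(13,17)$. With $m=1$, the number of enlargements since the last return is geometrically distributed, so the iterate has a power-law tail. If the third client is rare enough, the variance is infinite.

**3) The Impact on Training:** In this example $f$ is strongly convex, all gradients are exact, and the iterates converge in distribution. Nevertheless, almost surely the loss exceeds every level, and it returns to its initial value infinitely often. The only randomness is the choice of client.

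## 4 The tail-index of federated averaging

We make the following assumptions throughout.

**Assumption 1** (Smooth Convex Clients). Each $f_i$ is convex with $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex with minimizer $x^*$, and $0<\eta_L\le1/L$.

**Assumption 2** (Bounded Oracle Noise). $\|\nabla f_i(x,\xi)-\nabla f_i(x)\|\le\sigma$ almost surely, for all $i$ and $x$.

We write $\nu=\sigma+\max_i\|\nabla f_i(x^*)\|$. No similarity between clients is assumed.

### 4.1 The threshold for fat tails

**Theorem 1** (Exponential Tails below the Threshold). *If $0<\eta<\eta_K$, then the pseudo-gradients of GFedAvg have exponential tails for every cohort size $m$.*

**Theorem 2** (Every Tail-Index above the Threshold). *Suppose that either*

*(a) $K\ge2$, $\eta_K<\eta<2$ and $\eta_L=1/L$; or*

*(b) $1<\eta<2$ and $\eta_L\in(0,1/L]$ are arbitrary, and $K$ is sufficiently large.*

*For every $\alpha_0>0$, there is an instance with three clients and $\sigma=0$ that has the following properties.*

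- *For every $m$, the iterates converge in total variation to a stationary law, and $0<\alpha\le Cm$ with $C$ independent of $m$.*
- *For $m=1$, we have $\alpha=\alpha_0$. The stationary pseudo-gradient satisfies $\mathbb P(\|\Delta\|>u)=\Theta(u^{-\alpha_0})$ as $u\to\infty$.*

**Remark 1.** The proof of Theorem 1 also gives exponential tails for quadratic clients whenever $\eta<2$. Since $\eta_1=2$, Theorem 2 needs both multiple local steps and non-quadratic losses. The same proof covers $\eta<1+1/(K\eta_LL)$, which includes the conservative tuning $\eta\eta_LKL\le1$.

### 4.2 The effects of cohort size and clipping

**1) Cohort Size:** Recall that $\bar\eta_K=4\eta_K/(2+\eta_K)$. It satisfies $\max\{\eta_K,4/3\}<\bar\eta_K<2$ for $K\ge2$.

**Theorem 3** (Linear Growth of the Tail-Index). *Let $1<\eta<\bar\eta_K$. There are constants $c,m_0>0$, depending only on $\eta$ and $K$, such that every instance satisfies*

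$$\alpha\ge cm\qquad\text{for all } m\ge m_0.$$

*If $\eta<4/3$, the constants can be chosen independently of $K$. Under full participation, the iterates are bounded.*

**Theorem 4** (Large Cohorts Can Fatten the Tails). *Let $4/3<\eta<2$ and $\eta_L\in(0,1/L]$. For every sufficiently large $K$, there is an instance on $\mathbb R^5$ with three clients and $\sigma=0$ that has the following properties. The iterates converge in total variation for every $m$, and there are $C,c>0$ such that*

$$0<\alpha\le Ce^{-cm}\qquad\text{for all large } m.$$

*Under full participation, the iterates diverge geometrically.*

**Remark 2.** The constants in Theorem 3 do not depend on the dimension, the condition number, the noise level or the heterogeneity. By Theorem 2, the order $m$ is optimal for $\eta_K<\eta<\bar\eta_K$. In Theorem 4, the averaged dynamics is unstable, and only an unrepresentative cohort can interrupt its growth. Such cohorts become rarer as $m$ increases.

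**2) Clipping:** Let $\operatorname{clip}_\lambda(g)=\min\{1,\lambda/\|g\|\}\,g$. FAT-Clipping-PR applies this map to each $\Delta_t^i$. FAT-Clipping-PI applies it to each stochastic gradient, before that gradient is used in the local step and added to the returned sum [1].

**Theorem 5** (Clipping Prevents Self-Induced Fat Tails). *Let $\eta>0$ and $m,K\ge1$. Run FAT-Clipping-PR with $\lambda>4K\nu/(\eta_L\mu)$, or FAT-Clipping-PI with $\lambda>L\nu/\mu$. Then the iterates, and the vectors entering the clipping map, have exponential tails.*

**Remark 3.** Clipping cannot change the distribution of noise injected by an oracle. Self-induced tails, in contrast, disappear even from the unclipped gradients. Measuring those gradients during a clipped run is therefore a possible way to distinguish the two causes.

## 5 Conclusions and future work

Heterogeneous local updates can create infinite variance from exact gradients of smooth convex losses, and $\eta_K$ is the sharp threshold for this to be possible. For long local runs, larger cohorts are a guaranteed remedy below $\eta=4/3$ and can fail above it. Clipping works at every server learning rate.

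These are worst-case statements about convex clients. They do not establish the cause of the tails measured on neural networks in [1]. We leave open the boundary case $\eta=\eta_K$, the exact location of the second transition for finite $K$, and the extension to nonconvex losses.

## A Proofs of the moment bounds

We use the following theorem of Moreau (see [17, Chapters 12 and 18]). A function $\varphi$ is convex with 1-Lipschitz gradient if and only if it is the Moreau envelope of a proper closed convex function $\ell$. In that case $I-\nabla\varphi=\operatorname{prox}_\ell$ is nonexpansive, and $\varphi$ and $\ell$ have the same minimizers and infimum. Also, $y'=\operatorname{prox}_\ell(y)$ if and only if $y-y'\in\partial\ell(y')$.

### A.1 Two lemmas on local updates

Throughout Appendix A we translate so that $x^*=0$. Define

$$h_i(x)=f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle,\qquad T_i=(I-\eta_L\nabla h_i)^K,\qquad R_i=I-T_i.$$

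Each $h_i$ has minimum $0$ at the origin, so $\|T_ix\|\le\|x\|$. Also, $\sum_ip_ih_i=f-f(0)$. Put

$$r(x)=\sum_ip_iR_ix,\qquad V(x)=\sum_ip_i\|R_ix-r(x)\|^2,\qquad D(x)=2\langle x,r(x)\rangle.$$

We abbreviate $\theta=\eta_K$, $B=K\eta_L\nu$ and $p_{\min}=\min_ip_i$.

**Lemma 1** (Geometry of Local Updates). *There are functions $\Phi_i$ with $0\le\Phi_i(x)\le\|x\|^2$ such that, for all $x,y$,*

$$2\langle x,R_ix\rangle\ge\theta\|R_ix\|^2,\tag{1}$$

$$\Phi_i(y)-\Phi_i(x)\le2\langle R_iy,\ y-x+R_ix\rangle-\theta\|R_iy\|^2,\tag{2}$$

$$D(x)\ge\eta_L\mu\|x\|^2.\tag{3}$$

*Proof.* Write $\eta_Lh_i$ as the envelope of $\ell$, so that $\ell\ge0$ and $\ell(0)=0$. Let $y_0=y$, $y_k=\operatorname{prox}_\ell(y_{k-1})$ and $g_k=y_{k-1}-y_k\in\partial\ell(y_k)$. Convexity gives $\ell(y_{k-1})\ge\ell(y_k)+\|g_k\|^2$. Hence, for any $z$ with $\ell(z)<\infty$,

$$\begin{aligned}\|y_{k-1}-z\|^2-\|y_k-z\|^2&=\|g_k\|^2+2\langle g_k,y_k-z\rangle\\&\ge\|g_k\|^2+2\sum_{j>k}\|g_j\|^2+2\big(\ell(y_K)-\ell(z)\big).\end{aligned}$$

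Sum over $k$. By Cauchy–Schwarz and the definition of $\eta_K$,

$$\sum_k(2k-1)\|g_k\|^2\ge(\theta-1)\Big\|\sum_kg_k\Big\|^2.$$

Since $\sum_kg_k=R_iy$, we obtain

$$2\langle R_iy,y-z\rangle-\theta\|R_iy\|^2\ge2K\big(\ell(T_iy)-\ell(z)\big).$$

Set $\Phi_i=2K\,\ell\circ T_i$. The choice $z=0$ gives (1) and $\Phi_i(y)\le\|y\|^2$. The choice $z=T_ix$ gives (2).

For (3), note that the local steps do not increase the norm, and that $\|\nabla h_i(x)\|^2\le L\langle\nabla h_i(x),x\rangle$. Thus

$$2\langle x,R_ix\rangle\ge\|x\|^2-\|T_ix\|^2\ge\|x\|^2-\|x-\eta_L\nabla h_i(x)\|^2\ge\eta_L\langle\nabla h_i(x),x\rangle.$$

Average over $i$ and use strong convexity. ∎

**Lemma 2** (Pseudo-Gradients and Iterates). *We have $\|\eta_L\Delta_t^i-R_ix_t\|\le B$. Consequently $\eta_L\|\Delta_t\|\le2\|x_t\|+B$. Conditionally on the past, with probability at least $p_{\min}$,*

$$\eta_L\|\Delta_t\|\ge\tfrac12\eta_L\mu\|x_t\|-B.$$

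*In particular, $x_t$ and $\Delta_t$ have the same tail-index, and exponential tails of $x_t$ imply those of $\Delta_t$.*

*Proof.* Each actual local step differs from the nonexpansive map $I-\eta_L\nabla h_i$ by at most $\eta_L\nu$. This gives the first claim. By (3), some client has $\|R_ix_t\|\ge\eta_L\mu\|x_t\|/2$, and that client is drawn first with probability at least $p_{\min}$. ∎

### A.2 Proof of Theorem 1

By (1),

$$\|x-\eta R_ix\|^2\le\|x\|^2-2\eta(1-\eta/\theta)\langle x,R_ix\rangle.$$

So no map $I-\eta R_i$ increases the norm. By (3), for each $x$ at least one of these maps reduces the norm by a factor bounded away from one.

Up to an error of norm at most $\eta B$, the point $x_{t+1}$ is the average of $x_t-\eta R_ix_t$ over the cohort. Hence $\|x_{t+1}\|\le\|x_t\|+\eta B$ always. With conditional probability at least $p_{\min}$, we have the stronger bound $\|x_{t+1}\|\le\varrho\|x_t\|+\eta B$, for a constant $\varrho\in(0,1)$.

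Let $u_t=\mathbb Ee^{s\|x_t\|}$. Jensen's inequality gives

$$u_{t+1}\le e^{s\eta B}\big[(1-p_{\min})u_t+p_{\min}u_t^{\varrho}\big].$$

Choose $s>0$ with $e^{s\eta B}(1-p_{\min})<1$. Then $(u_t)$ is bounded, and Lemma 2 finishes the proof. ∎

The proof uses $\theta$ only through (1), which justifies Remark 1 as follows. For quadratics, $R_i$ is symmetric with spectrum in $[0,1]$, so (1) holds with $\theta=2$. In general, cocoercivity gives $\|y_{k-1}\|^2-\|y_k\|^2\ge\|g_k\|^2/(\eta_LL)$. Summing shows that (1) also holds with $\theta=1+1/(K\eta_LL)$.

### A.3 Proof of Theorem 3

**Step 1: A Lyapunov function.** Fix $x$ and write $r,V,D$ for the values at $x$. Let $y=x-\eta(r+e)$, where $e$ is arbitrary. Put $q=\eta-1\in(0,1)$ and $\Phi=\sum_ip_i\Phi_i$. We have

$$2\sum_ip_i\langle R_iy,R_ix\rangle\le2\langle r(y),r\rangle+V(y)+V.$$

Averaging (2), and using $y-x+r=-(qr+\eta e)$, therefore gives

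$$\Phi(y)-\Phi(x)\le-2\langle r(y),qr+\eta e\rangle-\theta\|r(y)\|^2+V-(\theta-1)V(y).$$

The first term on the right is at most $q\|r(y)\|^2+\|qr+\eta e\|^2/q$. Define the nonnegative function

$$\Psi(\cdot)=\Phi(\cdot)+(\theta-q)\|r(\cdot)\|^2+(\theta-1)V(\cdot).$$

Rearranging yields

$$\Psi(y)-\Psi(x)\le(2-\theta)V+(2q-\theta)\|r\|^2+2\eta\langle r,e\rangle+\frac{\eta^2}{q}\|e\|^2.$$

We also have the identity

$$\frac{\|y\|^2-\|x\|^2}{\eta}=-D+\eta\|r\|^2+2\langle\eta r-x,e\rangle+\eta\|e\|^2.$$

Set

$$\beta=\frac{\eta}{4-2\eta},\qquad W(x)=\frac{\|x\|^2}{\eta}+\beta\Psi(x),\qquad\epsilon=1-\frac{\beta(2-\theta)}{\theta}.$$

This choice gives $\eta+\beta(2q-\theta)=\beta(2-\theta)$. By (1), $D\ge\theta(\|r\|^2+V)$. Therefore

$$W(y)\le W(x)-\epsilon D+\langle v,e\rangle+A\|e\|^2,\tag{4}$$

where $v=2\eta(1+\beta)r-2x$. Here $A\ge1$ is a constant depending only on $\eta$, chosen large enough that also

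$$\|v\|\le A\|x\|,\qquad\tfrac12\|x\|^2\le W(x)\le A\|x\|^2.$$

The condition $\epsilon>0$ is equivalent to $\eta<\bar\eta_K$. If $\eta<4/3$, then $\epsilon\ge1-\beta>0$ for every $K$.

Under full participation, Lemma 2 gives $\|e\|\le B$. Then (3) and (4) imply $W(x_{t+1})\le(1-c')W(x_t)+C'$ for some $c',C'>0$. So the iterates are bounded.

**Step 2: The sampling error.** Condition on the past, with $x_t=x$. Write $e=\bar e+e'$, where $\|e'\|\le B$ and $\bar e$ is the average of the $m$ independent vectors $\zeta_j=R_{i_j}x-r$. These have mean zero and second moment $V$. Their norms, and the diameter of their support, are at most $2\|x\|$.

Let $Z=\langle v,\bar e\rangle+A\|\bar e\|^2$. By (4),

$$W(y)-W(x)\le-\epsilon D+Z+AB(5\|x\|+B).$$

By (3), the last term is at most $\epsilon D/4$ outside a fixed ball. If $m\ge4A/\epsilon$, then $\mathbb EZ=AV/m\le\epsilon D/4$.

As a function of each $\zeta_j$, $Z$ is Lipschitz with constant $5A\|x\|/m$. Its Doob martingale differences are therefore bounded by $10A\|x\|^2/m$, and their conditional variances are at most $25A^2\|x\|^2V/m^2$. Choose

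$$s=\frac{\epsilon m}{200A^2},\qquad\vartheta=\frac{s}{W(x)}\le\frac{2s}{\|x\|^2}.$$

Each difference, multiplied by $\vartheta$, has absolute value at most one. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

$$\mathbb Ee^{\vartheta(Z-\mathbb EZ)}\le\exp\big(25A^2\vartheta^2\|x\|^2V/m\big)\le e^{\vartheta\epsilon D/4}.$$

**Step 3: Moments.** Since $u^s\le e^{s(u-1)}$ for $u\ge0$, outside the fixed ball we have

$$\mathbb E\Big(\frac{W(y)}{W(x)}\Big)^s\le e^{-\vartheta\epsilon D/4}\le e^{-s\epsilon\eta_L\mu/(4A)}<1.$$

For $x$ inside the ball, $W(y)$ is bounded. Thus $\sup_t\mathbb EW(x_t)^s<\infty$, and Lemma 2 gives $\alpha\ge2s=\epsilon m/(100A^2)$. ∎

### A.4 Proof of Theorem 5

Condition on the past, with $x_t=x$, and write $\hat x=x/\|x\|$. Let $\tilde\Delta^i$ be the vector returned by client $i$. All $o(1)$ terms below are uniform as $\|x\|\to\infty$.

For PR and large $\|x\|$, Lemma 2 shows that the clipping factor lies between $\eta_L\lambda/(2\|x\|+B)$ and $1$. Since $\langle\hat x,R_ix\rangle\ge0$,

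$$\langle\hat x,\tilde\Delta^i\rangle\ge\frac{\lambda\langle\hat x,R_ix\rangle}{2\|x\|+B}-K\nu.$$

By (3), the weighted average over $i$ is at least $\lambda\eta_L\mu/4-K\nu-o(1)$.

For PI, every local iterate $y$ is within $K\eta_L\lambda$ of $x$. Its stochastic gradient is within $\nu$ of $\nabla h_i(y)$, and $\langle y,\nabla h_i(y)\rangle\ge0$. So, for large $\|x\|$, the clipped gradient $\tilde g$ satisfies

$$\langle\hat y,\tilde g\rangle\ge\frac{\lambda\langle\hat y,\nabla h_i(y)\rangle}{L\|y\|+\nu}-\nu.$$

Replacing $\hat y$ by $\hat x$ on the left, and $y$ by $x$ on the right, costs $o(1)$. Hence the weighted average of $\langle\hat x,\tilde\Delta^i\rangle$ is at least $K(\lambda\mu/L-\nu)-o(1)$.

In both algorithms, the server increment $\delta=x_{t+1}-x$ has norm at most a constant $b$, and

$$\|x+\delta\|\le\|x\|+\langle\hat x,\delta\rangle+\frac{b^2}{2\|x\|}.$$

So, outside a ball, $\xi=\|x_{t+1}\|-\|x\|$ has conditional mean at most $-c<0$ and satisfies $|\xi|\le b$. For small $s>0$, this gives $\mathbb Ee^{s\xi}\le1-sc+s^2b^2<1$. It follows that $\sup_t\mathbb Ee^{s\|x_t\|}<\infty$. Finally, every vector entering the clipping map has norm $O(1+\|x_t\|)$. ∎

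## B Proofs for the fat-tailed instances

In this appendix $1<\eta<2$ and all gradients are exact. For a function $h$, write $T_h=(I-\eta_L\nabla h)^K$.

### B.1 From growth to power laws

A *resetting client* at $z_0$ has loss $\frac\omega2\|x-z_0\|^2$, where $\omega\in(0,L]$ satisfies $(1-\eta_L\omega)^K=1-1/\eta$. Such an $\omega$ exists if $\eta_L=1/L$, or if $K$ is large. A cohort consisting only of this client sends every point to $z_0$. Its presence also makes $f$ strongly convex.

**Lemma 3** (Regeneration). *Suppose a resetting client at $z_0$ has weight $p$, and $x_1=z_0$. Then $x_t$ converges in total variation to a stationary law $\pi$. The tail-index equals $\sup\{s:\int\|x\|^s\,d\pi<\infty\}$ and is positive. If, for some $a>1$ and $c,q>0$,*

$$\mathbb P(\|x_{n+1}\|\ge ca^n)\ge q^n\quad\text{for all }n,$$

*then $\alpha\le\ln(1/q)/\ln a$.*

*Proof.* Each round is a reset with probability $p^m$. Coupling at a reset gives convergence, and $\pi\ge p^m\delta_{z_0}$. Applying the transition kernel repeatedly gives $\pi\ge p^m\operatorname{Law}(x_t)$ for all $t$. Together with convergence and Lemma 2, this proves the formula for $\alpha$ and the upper bound.

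One round multiplies $1+\|x\|$ by at most a constant, and the time since the last reset has a geometric tail. So some positive moment is bounded. ∎

A *ratchet* consists of a convex $L$-smooth function $h$, a point $z_0\ne0$, an orthogonal involution $S$, and a map $\Lambda=aO$, where $a>1$ and $O$ is orthogonal and commutes with $S$. We require

$$h(\Lambda x)=a^2h(x)\ \ \text{for all }x,\qquad(1-\eta)z_0+\eta T_hz_0=\Lambda Sz_0,\qquad\nabla h(Sz_0)=0.\tag{5}$$

**Lemma 4** (Ratchets). *If a ratchet and a resetting client exist, then the conclusion of Theorem 2 holds.*

*Proof.* Use the clients $h$ and $h\circ S$, each with weight $(1-p)/2$, and a resetting client at $z_0$ with weight $p$. Let $z_n=\Lambda^nS^nz_0$, so that $\|z_n\|=a^n\|z_0\|$.

The first identity in (5) implies that $\nabla h$ and $T_h$ commute with $\Lambda$. For even $n$, a round with client $h$ therefore sends $z_n$ to $z_{n+1}$, and a round with $h\circ S$ fixes $z_n$. For odd $n$, the roles are exchanged. Lemma 3 with $q=((1-p)/2)^m$ gives $0<\alpha\le Cm$.

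For $m=1$, the chain stays on $\{z_n\}$. Stationarity gives $\pi(z_n)=\frac{1-p}2\big(\pi(z_{n-1})+\pi(z_n)\big)$ for $n\ge1$. So $\pi(z_n)$ is geometric with ratio $(1-p)/(1+p)$. Choose $p$ to make this ratio $a^{-\alpha_0}$, and apply Lemma 2. ∎

### B.2 Proof of Theorem 2(a)

We first build a planar trajectory whose extrapolation preserves the norm. We then lift it to a spiral in higher dimension, so that one convex function can repeat the trajectory at all scales.

**Lemma 5** (A Norm-Preserving Round). *Let $\eta_K<\eta<2$. There are $y_0,\dots,y_K\in\mathbb R^2$ such that, with*

$$g_k=y_{k-1}-y_k,\qquad b_{jk}=\langle g_j,y_k\rangle,\qquad y'=(1-\eta)y_0+\eta y_K,$$

*the following hold for all distinct $j,k\in[K]$:*

$$b_{kk}>\max\{0,b_{jk}\},\qquad\langle g_j,y'\rangle<0,\qquad\|y'\|=\|y_0\|.$$

*Proof.* Let $d_k=1/(2k-1)$ for $k\ge2$, and treat $d_1\ge1$ as a parameter. Consider

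$$Q(d_1)=(\eta-1)\Big(\sum_kd_k\Big)^2-\sum_k(2k-1)d_k^2.$$

We have $Q(1)>0$ because $\eta>\eta_K$. We have $Q(\bar d)<0$ for some large $\bar d$ because $\eta<2$. All estimates below are uniform over $d_1\in[1,\bar d]$.

For small $\delta>0$ and large $H$, put

$$s_k=\sum_{j>k}d_j,\qquad v_k=\delta+(1+\delta)\sum_{j>k}d_j^2,\qquad g_k=\Big(d_k,\ \frac{v_k-d_ks_k}{H}\Big),\qquad y_K=(0,H).$$

The other points are determined by $y_{k-1}=y_k+g_k$. Then

$$b_{jk}=v_j+d_j(s_k-s_j)+O(H^{-2}).$$

Take $\delta$ so small that $(1+\delta)d_k<d_{k-1}$ for all $k\ge2$. For $k<j$,

$$v_k-v_j=(1+\delta)\sum_{l=k+1}^jd_l^2>d_j(s_k-s_j).$$

For $k>j$, similarly, $v_j-v_k<d_j(s_j-s_k)$. So $v_j+d_j(s_k-s_j)<v_k$ whenever $j\ne k$. This proves the first claim for large $H$.

Next, $v_j-d_js_j\le v_K=\delta$ and $s_0\ge1$. Therefore

$$\langle g_j,y'\rangle=v_j-d_js_j-(\eta-1)d_js_0+O(H^{-2})\le\delta-(\eta-1)d_K+O(H^{-2}),$$

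which is negative for small $\delta$ and large $H$. Finally,

$$\frac{\|y'\|^2-\|y_0\|^2}{\eta}=(\eta-1)\Big\|\sum_kg_k\Big\|^2-\sum_k\big(\|g_k\|^2+2b_{kk}\big)=Q(d_1)+O(\delta+H^{-2}).$$

This is continuous in $d_1$ and changes sign on $[1,\bar d]$. Choose $d_1$ to be a zero. ∎

**Step 1: The lift.** Let $S_0$ be the linear reflection exchanging $y_0$ and $y'$. Fix $\gamma>0$ such that $b_{kk}\ge\max\{0,b_{jk}\}+4\gamma$ for all $j\ne k$.

View $\mathbb C^2$ as a real Euclidean space. Let $q_0=(1,1)$ and $q_K=(1,1-2/\eta)$, which are linearly independent. Choose $q_1,\dots,q_{K-1}\in\mathbb C^2$ such that

$$\langle\mathrm iq_{k-1},q_k\rangle=2\gamma-b_{kk}\qquad(k=1,\dots,K).\tag{6}$$

To do so, for $k\le K-2$ successively pick a solution $q_k$ of the $k$-th equation outside the line $\mathbb Rq_K$. The last two equations are then independent linear conditions on $q_{K-1}$.

For $P\ge1$, $\rho\in(0,1/2)$ and a positive integer $J$, define

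$$\chi(\tau)=\rho+(1-\rho)\cos^{2J}\Big(\frac{\pi\tau}{2P}\Big).$$

This is a finite convex combination of functions $\cos(\omega\tau)$. Hence $\chi(\tau)=\langle U_\tau w,w\rangle$, where $w$ is a unit vector and $(U_\tau)$ is a finite direct sum of planar rotation groups. Since $\cos^2u\le e^{-u^2}$ for $|u|\le\pi/2$,

$$1-\chi(\tau)\ge\tfrac14\min\{1,J\tau^2/P^2\}\qquad(|\tau|\le P).\tag{7}$$

Define

$$Y_k=(y_k\otimes w,\ \rho q_k),\qquad G_k=Y_{k-1}-Y_k,$$

$$O_\tau=(I\otimes U_\tau)\oplus e^{\mathrm i\tau/\rho^2}I,\qquad S=(S_0\otimes I)\oplus\operatorname{diag}(1,-1).$$

The involution $S$ commutes with the orthogonal group $(O_\tau)$, and $(1-\eta)Y_0+\eta Y_K=SY_0$. Put

$$C_{jk}(\tau)=\langle O_\tau G_j,Y_k\rangle,\qquad c_k=\frac{C_{kk}(0)+C_{kk}'(0)}2,\qquad A_{jk}(\tau)=e^\tau C_{jk}(\tau)-c_je^{2\tau}.\tag{8}$$

By construction, $A_{kk}'(0)=0$. We have $C_{jk}(\tau)=b_{jk}\chi(\tau)+O(\rho^2)$ uniformly in $\tau$, and the error term does not depend on $P$ or $J$. By (6), $C_{kk}'(0)=2\gamma-b_{kk}$. Hence

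$$c_k=\gamma+O(\rho^2),\qquad A_{kk}(0)=b_{kk}-\gamma+O(\rho^2).$$

**Step 2: Choice of parameters.** We claim that the parameters, and a number $\tau_0\in(0,1/2)$, can be chosen so that:

1. $A_{jk}(\tau)\le A_{kk}(0)-\gamma$ whenever $j\ne k$ or $|\tau|\ge\tau_0$;
2. $A_{kk}(\tau)\le A_{kk}(0)-\gamma\tau^2/4$ whenever $|\tau|\le\tau_0$;
3. $\sup_\tau\langle O_\tau G_j,SY_0\rangle<0$ for every $j$.

We choose $P$ first, then $\tau_0$ and $\rho$ small, and finally $J\ge P^2$ large.

Let $\bar b=1+\max_{j,k}|b_{jk}|$. For small $\rho$, we have $\sup_\tau|C_{jk}|<\bar b$, $c_j>\gamma/2$ and $A_{kk}(0)>2\gamma$. Choose $P$ such that

$$\bar be^\tau-\tfrac\gamma2e^{2\tau}\le\gamma\qquad\text{for }|\tau|\ge P.\tag{9}$$

This gives property 1 for $|\tau|\ge P$. On $\tau_0\le|\tau|\le P$, large $J$ gives $\chi\le2\rho$, so $A_{jk}\le e^PO(\rho)\le\gamma$. For $|\tau|\le\tau_0$ and $j\ne k$,

$$A_{jk}(\tau)\le\max\{0,b_{jk}\}-\gamma+O(\tau_0+\rho^2)\le A_{kk}(0)-\gamma.$$

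This proves property 1.

For property 2, write $A_{kk}(\tau)=B_k(\tau)-b_{kk}e^\tau(1-\chi(\tau))$. The smooth function $B_k$ does not depend on $J$. It satisfies $B_k'(0)=0$, and $B_k(\tau)-B_k(0)=O(\tau_0+\rho^2)$ on $|\tau|\le\tau_0$. So, for small $\tau_0,\rho$ and then large $J$,

$$B_k(\tau)-B_k(0)\le\tfrac\gamma4\min\{1,J\tau^2/P^2\}\qquad(|\tau|\le\tau_0).$$

By (7), the subtracted term is at least $\frac\gamma2\min\{1,J\tau^2/P^2\}$. Property 2 follows.

Property 3 holds for small $\rho$, because $\chi\ge\rho$ and $\langle g_j,y'\rangle<0$ give

$$\langle O_\tau G_j,SY_0\rangle\le\rho\langle g_j,y'\rangle+O(\rho^2).$$

**Step 3: Introducing growth.** Fix all these parameters. For small $\delta>0$, let $\Lambda=e^\delta O_\delta$. Replace $Y_K$ by $Y_K+\eta^{-1}(\Lambda-I)SY_0$, and recompute $G_K$ and the quantities in (8). Now

$$(1-\eta)Y_0+\eta Y_K=\Lambda SY_0.$$

The numbers $c_j$, the functions $C_{jk}$, and their first two derivatives change by $O(\delta)$ uniformly on $\mathbb R$. The identity $A_{kk}'(0)=0$ still holds, and (9) still controls $|\tau|\ge P$. So properties 1–3 persist, with smaller margins, when $\delta$ is small.

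**Step 4: The loss.** Define

$$\ell(X)=\sup_{\tau\in\mathbb R,\ j\in[K]}\big\{e^\tau\langle O_\tau G_j,X\rangle-c_je^{2\tau}\big\}.$$

This function is convex. It is finite because $c_j>0$, and nonnegative, as we see by letting $\tau\to-\infty$. Shifting $\tau$ shows that $\ell(\Lambda X)=e^{2\delta}\ell(X)$.

By properties 1 and 2, the supremum at $X=Y_k$ is attained at $(\tau,j)=(0,k)$. Thus $G_k\in\partial\ell(Y_k)$, that is, $Y_k=\operatorname{prox}_\ell(Y_{k-1})$. By property 3, $\ell(SY_0)=0$, so $SY_0$ minimizes $\ell$.

Let $h$ be $L$ times the Moreau envelope of $\ell$. It is convex and $L$-smooth, and inherits the scaling identity. Its gradient step of size $1/L$ is $\operatorname{prox}_\ell$. So (5) holds with $z_0=Y_0$, and Lemma 4 completes the proof. ∎

### B.3 Proof of Theorem 2(b)

**Lemma 6** (Local Training Simulates Nested Projections). *Let $C_1\supseteq\dots\supseteq C_n$ be closed convex cones with projections $P_j$, and let $P=P_n\circ\dots\circ P_1$. Fix $\eta_L\in(0,1/L]$ and $\varepsilon>0$. There is a convex $L$-smooth function $h\ge0$, positively homogeneous of degree two and zero on $C_n$, such that for all sufficiently large $K$,*

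$$\|T_hx-Px\|\le\varepsilon\|x\|\qquad\text{for every }x.$$

*Proof.* For $\omega\in(0,1/2]$, take

$$h(x)=\frac L2\sum_{j=1}^n\omega^j\operatorname{dist}(x,C_j)^2.$$

Let $\mathcal G=I-\eta_L\nabla h$, $\kappa=\eta_LL$, $K_j=\lceil\omega^{-j-1/2}\rceil$ and $C_0=\mathbb R^d$. For $y\in C_{j-1}$, consider

$$y_k=P_jy+(1-\kappa\omega^j)^k(y-P_jy).$$

These points lie in $C_{j-1}$, have norm at most $\|y\|$, and satisfy $P_jy_k=P_jy$. The terms of $h$ with index below $j$ have zero gradient at $y_k$. The $j$-th term alone sends $y_k$ to $y_{k+1}$. Bounding the remaining terms gives $\|\mathcal Gy_k-y_{k+1}\|\le2\omega^{j+1}\|y\|$. By nonexpansiveness,

$$\|\mathcal G^{K_j}y-P_jy\|\le\big(4\sqrt\omega+e^{-\kappa/\sqrt\omega}\big)\|y\|.$$

Apply this to $y=P_{j-1}\cdots P_1x$ for each $j$, and add the errors. For small $\omega$, we obtain the claim at $K=\sum_jK_j$. It persists for larger $K$ because $\mathcal G$ fixes $Px$. ∎

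To prove Theorem 2(b), let $C_j\subset\mathbb R^2$ be the sector of angles $[j\pi/(2n),\pi]$. Then $Pe_1=\cos^n(\pi/(2n))\,e_2$, which tends to $e_2$ as $n\to\infty$.

For large $n$ and small $\varepsilon$, the point $z=(1-\eta)e_1+\eta T_he_1$ is therefore close to $(1-\eta,\eta)$. It has norm $a>1$ and lies in $C_n$, where $\nabla h=0$. Take $z_0=e_1$ and $\Lambda=aI$, and let $S$ be the reflection exchanging $e_1$ and $z/a$. This is a ratchet, so Lemma 4 applies. ∎

### B.4 Proof of Theorem 4

We construct two clients whose average update expands an open cone. The expansion then survives small sampling errors.

**Step 1: Two chains of projections.** On $\mathbb R^5$, let $S$ negate the second coordinate and exchange the fourth and fifth. Since $4/3<\eta<2$, we can fix $b$ with $0<2/\eta-1<b<1/2$. For $\phi>0$, set

$$u=(1,\phi,0,0,0),\qquad v^\pm=\big(1,\,-b\phi,\,\pm\sqrt{1-b^2}\,\phi,\,0,\,0\big).$$

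Fix either sign and write $v=v^\pm$. Then $\|v\|=\|u\|$, and

$$\langle u-v,Su\rangle=-(1+b)\phi^2<0,\qquad\langle u-v,Sv\rangle=(1+b)(2b-1)\phi^2<0.\tag{10}$$

Let $o=(u+v)/2$ and $w=(u-v)/2$. The vectors $o,w,e_4$ are mutually orthogonal. For $n\ge3$ and $0\le j\le n$, define

$$u_j=o+\cos^j(\pi/n)\big[\cos(j\pi/n)\,w+\sin(j\pi/n)\,\|w\|e_4\big].$$

Thus $u_0=u$. The difference $u_{j-1}-u_j$ is a positive multiple of $\sin(j\pi/n)\,w-\cos(j\pi/n)\,\|w\|e_4$. So it is orthogonal to $u_j$, and has nonpositive inner product with $u_l$ for $l>j$.

It also has nonpositive inner product with every $Su_l$. This follows from (10), because $Su_l$ has no $e_4$ component and its first three coordinates lie on the segment $[Su,Sv]$.

Start from the cone generated by all $u_j$ and $Su_j$. Delete generators one at a time, in the order $u_0,\dots,u_{n-1},Su_0,\dots,Su_{n-1}$. Let $P^\pm$ be the composition of the projections onto these nested cones, including the first. The inequalities above show that the projections move $u_{j-1}$ to $u_j$ when $u_{j-1}$ is deleted, and likewise for $Su_{j-1}$. Hence

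$$P^\pm u=u_n^\pm,\qquad P^\pm Su=Su_n^\pm.$$

The average of $u_n^+$ and $u_n^-$ is $\bar u=(1,-b_n\phi,0,0,0)$. Here $b_n$ does not depend on $\phi$ and tends to $b$. Fix $n$ with $b_n>2/\eta-1$.

**Step 2: An expanding direction.** Define the linear map

$$Mz=(1-\eta)Sz+\eta\frac{\langle z,u\rangle}{\|u\|^2}S\bar u.$$

It equals $(1-\eta)S$ on the last three coordinates. On the first two, its matrix is

$$\begin{pmatrix}1-\eta&0\\0&\eta-1\end{pmatrix}+\frac{\eta}{1+\phi^2}\begin{pmatrix}1&\phi\\b_n\phi&b_n\phi^2\end{pmatrix}.$$

As $\phi\to0$, this tends to $\operatorname{diag}(1,\eta-1)$. So, for small $\phi$, $M$ has a simple real eigenvalue $a$ near one, and all other eigenvalues have modulus below one. Write the eigenvector as $z_0=(1,\psi,0,0,0)$. The eigenvector equations give

$$\frac\psi\phi\longrightarrow\frac{\eta b_n}{2-\eta}>1,\qquad a=1+\frac{\eta\phi(\psi-\phi)}{1+\phi^2}.$$

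Fix $\phi$ small enough that $\psi>\phi$. Then $a>1$.

The component of $z_0$ orthogonal to $u$ is a positive multiple of $(-\phi,1,0,0,0)$. This vector has strictly negative inner product with every generator other than $u$. Hence, on an open cone $U$ containing $z_0$, the first projection of either chain is $z\mapsto\langle z,u\rangle u/\|u\|^2$.

The first cone of each chain is $S$-invariant. Therefore $F=(1-\eta)I+\frac\eta2(P^++P^-)$ satisfies

$$S^{j+1}F(S^jz)=Mz\qquad(z\in U,\ j\ge0).\tag{11}$$

**Step 3: Robustness.** Decompose $z=\xi(z)z_0+z'$, with $z'$ in the complementary invariant subspace of $M$. On that subspace, choose a norm $|\cdot|$ with $|Mz'|\le|z'|$. For small $\delta>0$, the cone

$$\Gamma=\{z:\ \xi(z)>0,\ |z'|\le\delta\,\xi(z)\}$$

lies in $U$. On $\Gamma$, the quantities $\|z\|$ and $\xi(z)$ are comparable.

Fix $a'\in(1,a)$. If $z\in\Gamma$ and $\|y-Mz\|\le\varepsilon_0\|z\|$, then

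$$\xi(y)\ge(a-O(\varepsilon_0))\,\xi(z),\qquad|y'|\le(\delta+O(\varepsilon_0))\,\xi(z).$$

So, for small $\varepsilon_0>0$,

$$z\in\Gamma,\ \ \|y-Mz\|\le\varepsilon_0\|z\|\quad\Longrightarrow\quad y\in\Gamma,\ \ \xi(y)\ge a'\xi(z).\tag{12}$$

**Step 4: The instance.** Lemma 6 gives clients $h^\pm$ whose local maps approximate $P^\pm$ to accuracy $\varepsilon$ for all large $K$. Give each weight $(1-p)/2$. Add a resetting client at $z_0$ with weight $p$, and start at $x_1=z_0$.

Call a cohort *balanced* if the frequencies of $h^+$ and $h^-$ are both within $p$ of $1/2$. The resetting client's local endpoint lies on the segment $[x_t,z_0]$. So a balanced round satisfies

$$\|x_{t+1}-Fx_t\|\le\eta(\varepsilon+4p)\max\{\|x_t\|,\|z_0\|\}.$$

On $\Gamma\cap\{\xi\ge1\}$, the norm is bounded below. We can thus fix $\varepsilon$ and $p$ so that this error is at most $\varepsilon_0\|x_t\|$ whenever $S^{t-1}x_t$ lies in that set.

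By (11) and (12), if the first $l$ rounds are balanced, then $\|x_{l+1}\|\ge c_0(a')^l$ for a constant $c_0>0$. Under full participation every round is balanced, which proves divergence.

Under sampling, Hoeffding's inequality shows that a cohort is balanced with probability at least $1-4e^{-mp^2/2}$. Lemma 3 gives convergence in total variation for every $m$ and, for large $m$,

$$0<\alpha\le\frac{-\ln\big(1-4e^{-mp^2/2}\big)}{\ln a'}\le\frac{8}{\ln a'}\,e^{-mp^2/2}.\qquad∎$$
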